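# The State Cost of Cooling

Claude

*Autonomous unpublished manuscript*

**Time–Space Trade-offs for Localisation in Noisy Population Protocols**

## Abstract

Gąsieniec, Kuszner, Spirakis and Stachowiak stabilise noisy localisation using counters that take $\Theta(t)$ values during $t$ interactions. We ask how many states are necessary. The population is fixed, interactions are uniformly random, and errors are Gaussian. A protocol is any time-independent randomised rule that acts on discrete states and reads the labels only through the observed discrepancy. Its error at time $t$ includes all later disagreement and movement, and rates are measured in probability.

First, we show that $O(\log t)$ private states suffice for the optimal rate $t^{-1/2}$, given a bound on the population size, and that $O(\log\log t)$ suffice for every rate $t^{-\alpha}$ with $0<\alpha<1/2$. Second, we prove matching lower bounds for all private-state protocols, including nonlinear ones that store information about their measurements. Both cases belong to one tight trade-off: rate $\sqrt{K(t)/t}$, for regular $K$, costs $\Theta\big(\int_1^t du/(u\log K(u))\big)$ states. Third, agents that can read and change each other's states need only the square root of this number. This saving is optimal for every $\alpha<1/2$. For the remaining rates, we prove it optimal for two agents, and for any population whose state transitions ignore the measurements and label increments.

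## 1 Introduction

A population protocol is executed by anonymous agents that meet in random pairs and follow a common transition rule [2]. Its cost is measured by time and by the number of states per agent. Trade-offs between the two are known for discrete tasks such as majority and leader election [3].

We establish such a trade-off for a continuous task under persistent noise. The population size $n$ is fixed, and the number of states grows with the running time and the accuracy attained.

### 1.1 Cooling and its counter

In localisation, the agents compute labels that equal their physical positions up to a common translation [4]. Gąsieniec, Kuszner, Spirakis and Stachowiak [1] solve the one-dimensional problem with noisy measurements. In their protocol *Signed-Update*, an agent that has initiated $k$ interactions adds $(k+1)^{-p}$ times the observed discrepancy to its label. For $1/2<p\le1$ the labels converge, and the common translation approaches its limit at rate $t^{1/2-p}$.

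The price is an unbounded counter. Earlier work on noisy consensus quantifies the drift without cooling [5] and the fastest rates available from time-dependent gains [6]. We know of no previous lower bound on the number of states needed to produce the cooling.

### 1.2 Counting and estimation with few states

Two known ideas suggest a smaller counter. Morris's randomised counter approximates $t$ using $O(\log t)$ states [7], and stochastic approximation works well with gains that decrease in geometric stages [8]. Our upper bounds combine them. The resulting geometric and doubly exponential time grids also occur in batched bandits [9].

Existing lower bounds do not settle whether this is optimal. Those for approximate counting [10] assume that a count must be reported, which localisation does not require. Those for finite-memory estimation [11] charge for storing the estimate. Here the label has unlimited precision, and its error feeds back into later observations. A nonlinear rule might therefore use the shrinking error itself as a clock.

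We exclude this by bounding the response of a small machine in terms of its fluctuations under pure noise. The principle comes from fluctuation–response inequalities in statistical physics [12]. We combine it with the entrywise stability of finite Markov chains [11, 13]. The resulting bound permits adaptive inputs and assumes no moments of the label increments. Adaptively biased inputs to small machines also appear in the coin problem [14].

### 1.3 From private to shared states

The counter of [1] is private. In a classical population protocol, a transition reads and changes the states of both agents. A population with $s$ states per agent has up to $s^n$ joint states, so one might expect a saving that improves with $n$. However, only $s^2$ pairs of states can determine an increment. In the cases settled below, this smaller number is the bottleneck.

### 1.4 Contributions

Let $K$ satisfy the regularity condition of Section 2.2, and put
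$$r(t)=\sqrt{K(t)/t},\qquad N(t)=\int_1^t\frac{du}{u\log K(u)}.$$
All results concern the model of Section 2.1. The lower bounds allow the protocol to depend on $n$. Our protocols need an upper bound on $n$ only when $K$ is bounded.

1. **Cooling with approximate counters (Section 3).** Rate $r(t)$ is attained with $O(N(t))$ private states (Theorem 3.1).

2. **A matching lower bound (Section 4).** Every private protocol with rate $r(t)$ uses $\Omega(N(t))$ states (Theorem 4.2). Thus the rate given by $p=1$ in [1] needs exponentially more states than the rate given by any $p<1$.

3. **A quadratic saving from shared states (Section 5).** With shared states, $O(\sqrt{N(t)})$ states suffice (Theorem 5.1). This is optimal for rates $t^{-\alpha}$ with $\alpha<1/2$. It is optimal for every $r$ if $n=2$ or the protocol is clock-driven (Theorem 5.2).

| Rate | Private states | Shared states |
|---|---|---|
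| $t^{-1/2}$ | $\Theta(\log t)$ | $\Theta(\sqrt{\log t})$ † |
| $t^{-1/2}(\log t)^c$, $c>0$ | $\Theta(\log t/\log\log t)$ | $\Theta(\sqrt{\log t/\log\log t})$ † |
| $t^{-\alpha}$, $0<\alpha<1/2$ | $\Theta(\log\log t)$ | $\Theta(\sqrt{\log\log t})$ |

*Table 1. States needed by time $t$. Lower bounds marked † are proved for $n=2$, and for clock-driven protocols with any $n$.*

### 1.5 Organisation

Section 2 gives the definitions and common tools. Sections 3–5 state the results and explain the arguments, and Section 6 lists what remains open. Full proofs follow in Appendices A–D.

## 2 Model and probabilistic preliminaries

There are $n\ge2$ agents with positions $p_i\in\mathbb R$, labels $x_i\in\mathbb R$ and translation errors $y_i=x_i-p_i$. At interaction $t=0,1,\ldots$, an ordered pair $(i,j)$ of distinct agents is drawn uniformly and independently. As in [1, Section 4], the initiator $i$ observes the discrepancy
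$$\delta_t=y_j(t)-y_i(t)+\eta_t .$$
The errors $\eta_t$ are independent centred Gaussians, scaled to have variance $1$. The history before interaction $t$ is $\mathcal F_t$. Logarithms are natural. Constants may depend on $n$, $K$, the protocol and, in upper bounds, the initial labels.

### 2.1 Analytical framework

Besides its label, each agent holds a *state* from a countable set. All agents start in the same state. A fixed measurable randomised transition produces new states and an increment $J\in\mathbb R$, which is added to the initiator's label.

- In a **private** protocol, the transition reads $\delta_t$ and the initiator's state, and changes no other state.
- In a **shared** protocol, it reads $\delta_t$ and both states, and may change both. Private protocols are a special case.
- A shared protocol is **clock-driven** if, given the old states, the new states are drawn independently of $(\delta_t,J)$. The increment remains arbitrary.

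*Signed-Update* is private and clock-driven. We do not let a transition inspect a label directly, since a counter could then be hidden in its digits.

The error at time $t$ is
$$D(t)=\operatorname{diam}\{y_i(u):1\le i\le n,\ u\ge t\}.$$
It is nonincreasing, and $D(t)\to0$ is exactly stabilisation in the sense of [1]. A protocol has **rate** $r$ if $D(t)=O_{\mathbb P}(r(t))$ for all initial labels, that is,
$$\lim_{A\to\infty}\limsup_{t\to\infty}\mathbb P(D(t)>Ar(t))=0 .$$
This differs from the root-mean-square estimates of [1]. It requires no moments, but it requires accuracy to persist, as a stabilisation time does.

A protocol **uses $s(t)$ states** if there are deterministic sets $\mathcal A_t$ of size at most $s(t)$ with the following property. For all initial labels, every state occupied up to time $t$ lies in $\mathcal A_t$ with probability tending to $1$.

### 2.2 Admissible rates

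Throughout, $K:[1,\infty)\to[2,\infty)$ is nondecreasing, and there is a fixed $0\le\kappa<1$ such that $K(Lt)\le L^\kappa K(t)$ for all $L,t\ge1$. Consequently,
$$r(Lt)\le L^{-(1-\kappa)/2}r(t). \tag{1}$$
The function $x\mapsto N(e^x)$ is concave, and $2\le K(u)\le K(1)u$. Hence, for $0<\theta\le1$,
$$N(t^\theta)\ge\theta N(t),\qquad N(t)=\Omega(\log\log t),\qquad N(t)\le2\log t. \tag{2}$$
The rows of Table 1 correspond to $K=2$, to $K=(C+\log t)^{2c}$ with $C$ large, and to $K=2t^{1-2\alpha}$.

### 2.3 Stochastic tools

All lower bounds use a *random start*: $y_1(0)$ is standard Gaussian and every other $y_i(0)$ is zero. The rate and state guarantees remain valid for this start, by Fatou's lemma and dominated convergence.

Put $\Delta(t)=y_1(t)-y_2(t)$. Let $\mathcal G_t$ record the pairs, discrepancies, new states and increments of all interactions before $t$, together with the pair selected at $t$.

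**Lemma 2.1 (Residual error).** *Given $\mathcal G_t$, the variable $\Delta(t)$ is Gaussian with variance at least $1/(t+1)$.*

In particular, no protocol has a rate $o(t^{-1/2})$.

A *machine* has countably many states. At each step it reads a real input and draws a new state and a real output from a fixed kernel. A run is **$\varepsilon$-driven** if each input is $d+\eta$, where $\eta$ is fresh standard Gaussian noise and $d\in[-\varepsilon,\varepsilon]$ may depend on the entire past. It is **free** if $d$ is always zero.

A run with *horizon* $\tau$ expires after each step independently with probability $1/\tau$. Its length $\zeta$ therefore has mean $\tau$. Let $\mu_d$ be the law of $d+\eta$ conditioned on $[-\log\tau,\log\tau]$. A *clipped* run draws its inputs from these laws instead.

**Lemma 2.2 (Nearby inputs).** *Let $\varepsilon\le1$ and let $\tau$ exceed a suitable absolute constant $\tau_0\ge3$.*

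(a) *An $\varepsilon$-driven run and a free run from the same state are within total variation distance $\varepsilon\sqrt\tau/2$.*

(b) *Either run can be coupled to a clipped run of the same kind so that they differ with probability at most $1/\tau$.*

(c) *For $|d|\le\varepsilon$, the density of $\mu_d$ relative to $\mu_0$ lies between $e^{-2\varepsilon\log\tau}$ and $e^{2\varepsilon\log\tau}$. Its standard deviation under $\mu_0$ is at most $3\varepsilon$.*

Part (a) says nothing when $\tau\gg\varepsilon^{-2}$. With few states, a comparison survives much longer. Below, a *step* comprises the old state, the new state, the output and the expiry indicator.

**Lemma 2.3 (Finite-state comparison).** *Let $X$ be a set of at most $S$ states. Start a clipped run in $X$ and stop it after the first step satisfying a fixed condition. Suppose this condition holds whenever the run expires or leaves $X$. For every nonnegative function $F$ of a step, and every $\varepsilon$-driven such run,*
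$$\mathbb E\sum F\le e^{4\varepsilon S\log\tau}\,\mathbb E_{\rm free}\sum F,$$
*where both runs have the same initial state and the sums range over executed steps.*

The three lemmas are proved in Appendix A.

We apply them to two machines. An agent of a private protocol is a machine that steps whenever it initiates. For a shared protocol, the *population machine* steps at every interaction, and its state lists all agent states and the selected pair.

The **$\varepsilon$-copy** of either machine at time $t$ follows the real execution until an input has mean outside $[-\varepsilon,\varepsilon]$. From that input onwards it receives pure noise. It is $\varepsilon$-driven, and it agrees with the real machine when $D(t)\le\varepsilon$.

## 3 Cooling with approximate counters

We retain the signed correction of [1] and replace its counter with a random level.

### 3.1 Protocol and convergence

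Let $\nu$ be any upper bound on $n$ if $K$ is bounded, and let $\nu=1$ otherwise. Define
$$B(h)=K(h)^{1/28},\qquad H_0=1,\qquad H_{\ell+1}=H_\ell B(H_\ell),\qquad \gamma_\ell=\min\Big\{1,\frac{\nu B(H_\ell)^3}{H_\ell}\Big\}.$$
The gains $\gamma_\ell$ are nonincreasing.

In *Level-Update*, each agent starts at level $0$. An initiator at level $\ell$ adds $\gamma_\ell\delta_t$ to its label. It then advances to level $\ell+1$ with probability $1/H_\ell$.

**Theorem 3.1 (Private upper bound).** *Level-Update has rate $r$ and uses $O(N(t))$ states.*

### 3.2 Control of the levels

The analysis in [1] relies on the local gains being asymptotically equal. Approximate counters lose this property, and we use moment bounds in its place.

**Lemma 3.2 (Level moments).** *Fix $0<\lambda\le1$. A counter starts at a fixed level and, at each step, advances from level $\ell$ with probability $\lambda/H_\ell$. Its level $\ell(t)$ satisfies*
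$$\|H_{\ell(t)}\|_4=O(tB(t)^8),\qquad \|1/H_{\ell(t)}\|_4=O(1/t),\qquad \|\gamma_{\ell(t)}\|_4=O(B(t)^3/t).$$

Both proofs are in Appendix B. We weight the disagreement by the square of the largest scale $H_\ell$ reached so far. The smallest current gain contracts the disagreement enough to pay for the expected growth of this weight.

## 4 The lower bound for private states

### 4.1 Necessity of growing memory

**Observation 4.1 (Finite state sets fail).** *Under the random start, a shared protocol with finitely many states stabilises with probability zero.*

The main theorem determines how quickly the state set must grow.

**Theorem 4.2 (State lower bound).** *If a private protocol has rate $r$ and uses $s(t)$ states, then $s(t)=\Omega(N(t))$. For a shared protocol with this rate, $s(t)^n=\Omega(N(t))$.*

Both bounds hold at all sufficiently large times.

### 4.2 Fluctuation and response

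Let $\operatorname{osc}$ be the diameter of the set of partial sums of a run's outputs, including the empty sum. Define
$$f(a;w,\tau)=\mathbb P(\operatorname{osc}>w)$$
for the free run from state $a$ with horizon $\tau$.

**Lemma 4.3 (Fluctuation bounds response).** *Let $|X|\le S$, $\tau\ge\tau_0$ and $\varepsilon S\log\tau\le1/8$. For all $w,\Lambda>0$, every $\varepsilon$-driven run from $a$ satisfies*
$$\mathbb P(\operatorname{osc}>\Lambda\text{ and the run stays in }X)\le4f(a;w,\tau)+\frac{50w(1+\varepsilon\sqrt\tau)}{\Lambda}+\frac5\tau .$$

The proofs are in Appendix C. A direct change of measure would lose a factor exponential in $\varepsilon^2\tau$, whereas the lemma loses only $1+\varepsilon\sqrt\tau$. This is what produces $\log K$ in the trade-off.

To see how it is used, consider a state occupied at time $t$. It must cause little movement under pure noise, since the labels are nearly settled. Yet an error of order at least $t^{-1/2}$ remains to be corrected. By Lemma 4.3, states that are quiet enough for time $tK(t)^C$ cannot make this correction in time. Each such interval therefore needs a state of its own.

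## 5 Cooling with shared states

### 5.1 Protocol and convergence

*Split-Level* stores a level $\ell=a^2+b$ in two agents. Its states are leaders $\mathsf L_b$, token holders $\mathsf T_a$ and a follower state $\mathsf F$, where $a,b\ge0$ are integers. Every agent starts in $\mathsf L_0$. With the initiator written first, the transitions are as follows.

1. $(\mathsf L_b,\mathsf L_{b'})\to(\mathsf T_0,\mathsf L_0)$.
2. $(\mathsf T_a,\mathsf F)$ and $(\mathsf T_a,\mathsf T_{a'})$ both become $(\mathsf F,\mathsf T_a)$.
3. In $(\mathsf T_a,\mathsf L_b)$, put $\ell=a^2+b$. The initiator adds $\gamma_\ell\delta_t$ to its label. With probability $1/H_\ell$, the states become $(\mathsf T_{a'},\mathsf L_{b'})$, where $\ell+1=a'^2+b'$ and $0\le b'\le2a'$.

All other interactions have no effect.

**Theorem 5.1 (Shared upper bound).** *Split-Level is clock-driven, has rate $r$ and uses $O(\sqrt{N(t)})$ states.*

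The proof is in Appendix B.3. Eventually one leader and one token remain, and the other agents align to the leader as the token passes among them.

### 5.2 Why more agents give no further saving

**Theorem 5.2 (Shared lower bounds).** *Suppose a shared protocol has rate $r$ and uses $s(t)$ states. Then $s(t)=\Omega(\sqrt{N(t)})$ in each of the following cases:*

(a) *$n=2$;*

(b) *$r(t)=\Theta(t^{-\alpha})$ for some $0<\alpha<1/2$;*

(c) *the protocol is clock-driven.*

Part (a) is contained in Theorem 4.2. The other parts are proved in Appendix D by counting *rules*, meaning ordered pairs of states. For (b), we show that a wide gap between the step sizes of the rules prevents the residual error from being corrected. For (c), we show that each Fourier frequency of that error needs a suitably responsive rule, and that one rule serves only a limited range of frequencies.

## 6 Conclusion and open directions

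The counter of [1] can be reduced to logarithmically many states at the optimal rate, and to doubly logarithmically many at every slower polynomial rate. With private states, nonlinear updates and stored measurements improve these bounds by at most a constant factor. Shared states give a quadratic saving.

One case is not settled. For $n\ge3$, unrestricted shared protocols with rate $t^{-1/2}$ need between $\Omega((\log t)^{1/n})$ and $O(\sqrt{\log t})$ states. A similar gap remains at intermediate rates. Other questions are whether the exact rate $t^{-1/2}$ is attainable with these state counts and no bound on $n$, and whether the lower bounds persist when accuracy is required only at each time separately.

## References

1. L. Gąsieniec, Ł. Kuszner, P. Spirakis and G. Stachowiak. Cooling noisy population protocols: vanishing-gain averaging and localisation under persistent errors. arXiv:2611.26266, 2026.
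2. D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer and R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing* 18, 2006.
3. D. Alistarh, J. Aspnes, D. Eisenstat, R. Gelashvili and R. L. Rivest. Time-space trade-offs in population protocols. *SODA*, 2017.
4. L. Gąsieniec, Ł. Kuszner, E. Latif, R. Parasuraman, P. Spirakis and G. Stachowiak. Anonymous self-stabilising localisation via spatial population protocols. arXiv:2411.08434.
5. F. Mallmann-Trenn, Y. Maus and D. Pajak. Noidy conmunixatipn: on the convergence of the averaging population protocol. *ICALP*, 2019.
6. G. Chen, L. Y. Wang, C. Chen and G. Yin. Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises. arXiv:1510.07021.
7. R. Morris. Counting large numbers of events in small registers. *Communications of the ACM* 21, 1978.
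8. R. Ge, S. M. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.
9. V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics* 44, 2016.
10. J. Nelson and H. Yu. Optimal bounds for approximate counting. *PODS*, 2022.
11. F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory* 32, 1986.
12. A. Dechant and S. Sasa. Fluctuation–response inequality out of equilibrium. *PNAS* 117, 2020.
13. C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65, 1993.
14. G. Cohen, A. Ganor and R. Raz. Two sides of the coin problem. *APPROX/RANDOM*, 2014.
15. J. Pitman and W. Tang. Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. *Bernoulli* 24, 2018.
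16. G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica* 8, 1977.

## AI Disclosure

This paper, including its proofs, was written by an AI system.

## A Auxiliary probabilistic tools

**Proof of Lemma 2.1.** The increments in $\mathcal G_t$ determine every $y_i(u)-y_i(0)$ for $u\le t$. Each discrepancy is therefore a known quantity plus $c_uy_1(0)+\eta_u$, with known $c_u\in\{0,\pm1\}$. No other factor of the likelihood involves $y_1(0)$. Its posterior is thus Gaussian with precision $1+\sum_{u<t}c_u^2\le t+1$, and $\Delta(t)$ is a known translate of it. ∎

**Proof of Lemma 2.2.** (a) Given the machine's own past, a driven input is a mixture of unit Gaussians with means in $[-\varepsilon,\varepsilon]$. By convexity, its relative entropy from a free input is at most $\varepsilon^2/2$. The transition kernel is the same in both runs. The chain rule gives total relative entropy at most $\tau\varepsilon^2/2$, and Pinsker's inequality applies.

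(b) Use the original inputs until one falls outside $[-\log\tau,\log\tau]$. Resample that input from $\mu_d$, and use $\mu_0$ afterwards. Each step causes this event with probability at most $2e^{-(\log\tau-1)^2/2}\le\tau^{-2}$. The expected number of steps is $\tau$.

(c) The density is $e^{d\delta}/\mathbb E_{\mu_0}e^{d\delta}$. The denominator lies in $[1,e^{\varepsilon\log\tau}]$, which gives the first claim. The second moment of the density is at most $\mathbb E_{\mu_0}\cosh(2d\delta)\le e^{2\varepsilon^2}$, because symmetric truncation decreases this expectation. Finally, $e^{2\varepsilon^2}-1\le9\varepsilon^2$. ∎

**Proof of Lemma 2.3.** Put $\vartheta=2\varepsilon\log\tau$. By Lemma 2.2(c), the conditional mean of $F$ at any step is at most $e^\vartheta$ times its free mean in the same state. It suffices to show that the expected number of steps made from each $z\in X$ grows by a factor of at most $e^{(2S-1)\vartheta}$.

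Represent stopping by a new state $\partial$. Let $P(a,\cdot)$ be the free transition law on $X\cup\{\partial\}$. Let $\mathcal C(a)$ be the compact set of probability vectors whose entries are within a factor $e^{\vartheta}$, in either direction, of those of $P(a,\cdot)$. Every driven transition from $a$ has its conditional law in $\mathcal C(a)$.

The equation
$$\varphi(a)=\mathbf 1_{\{a=z\}}+\max_{q\in\mathcal C(a)}\sum_{b\in X}q(b)\varphi(b)$$
has a unique solution, which is nonnegative. Indeed, its right side is a monotone contraction in the supremum norm, since $q(\partial)\ge e^{-\vartheta}/\tau$.

Put $\varphi(\partial)=0$. In a driven run, the number of previous visits to $z$ plus $\varphi$ of the current state is a supermartingale. Hence $\varphi$ bounds the expected number of visits. Moreover, $\varphi(a)$ equals the expected number of visits to $z$ from $a$ in the Markov chain $P'$ whose rows attain the maxima.

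We now use the tree formula for a finite chain absorbed at $\partial$ with probability 1 [15]. Give a directed forest the product of its edge probabilities as its weight. The expected number of visits to $z$ from $a$ is
$$\frac{\text{total weight of spanning forests with roots }z,\partial\text{ in which }a\text{ leads to }z}{\text{total weight of spanning trees directed to }\partial}.$$
The forests have $|X|-1$ edges and the trees have $|X|$. Replacing $P$ by $P'$ therefore increases the ratio by a factor of at most $e^{(2S-1)\vartheta}$. ∎

## B Rate proofs for the two protocols

### B.1 Level moments

**Proof of Lemma 3.2.** Write $G_u=H_{\ell(u)}$. Fix $t\ge G_0$, and put $U_u=\max\{G_u,t\}$ and $m_u=\mathbb EU_u^4$. The conditional expected increase of $U_u^4$ is at most
$$G_u^3B(G_u)^4\le B(t)^4t^{-1/2}U_u^{7/2}.$$
Jensen's inequality gives $m_{u+1}-m_u\le B(t)^4t^{-1/2}m_u^{7/8}$. By concavity, $m_u^{1/8}$ increases by at most $B(t)^4t^{-1/2}/8$ per step. Thus $m_t^{1/8}\le2B(t)^4\sqrt t$, proving the first bound.

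The time needed for $G_u$ to exceed $h$ is a sum of geometric variables with means $H_\ell/\lambda$, over levels with $H_\ell\le h$. Since $H_{\ell+1}/H_\ell\ge2^{1/28}$, this sum has $L^5$ norm $O(h)$. Hence $\mathbb P(G_t\le h)=O((h/t)^5)$, which gives the second bound.

The third follows from $B(G)^3/G\le B(t)^3\max\{1/G,1/t\}$. ∎

### B.2 Level-Update

**Proof of Theorem 3.1.** Put $z_i=y_i-\frac1n\sum_jy_j$ and $V=\sum_iz_i^2$. Write $\gamma^{(i)}$ for the current gain of agent $i$, and $\gamma_{\min},\gamma_{\max}$ for the extreme gains. Expanding one update and averaging over the pair, as in [1, Lemma 4.5], gives
$$\mathbb E[V(t+1)\mid\mathcal F_t]=V-\frac2{n-1}\sum_i\gamma^{(i)}z_i^2+\frac1{n^2}\sum_i(\gamma^{(i)})^2(nz_i^2+V+n-1).$$
Since all gains are at most $1$,
$$\mathbb E[V(t+1)\mid\mathcal F_t]\le(1+\gamma_{\max}^2)(1-\gamma_{\min}/n)V+\gamma_{\max}^2. \tag{3}$$

By the choice of $\nu$, there is $\ell_0$ such that $\gamma_\ell\ge nB(H_\ell)^2/H_\ell$ for all $\ell\ge\ell_0$. Let $W(t)$ be the maximum of $H_{\ell_0}$ and the agents' current scales $H_\ell$.

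This maximum changes only when an agent at the highest level $\ell\ge\ell_0$ advances. Given the pair and the error, that happens with probability at most $1/H_\ell$, and it multiplies $W^2$ by $B(H_\ell)^2$. The conditional mean of $W(t+1)^2$ is therefore at most $(1+\gamma_{\min}/n)W(t)^2$.

Define
$$\Pi(t)=\prod_{u<t}(1+\gamma_{\max}(u)^2),\qquad Z=W^2V/\Pi.$$
By (3),
$$\mathbb E[Z(t+1)\mid\mathcal F_t]\le Z(t)+2W(t)^2\gamma_{\max}(t)^2.$$
Lemma 3.2, with $\lambda=1/n$, now gives $\mathbb EZ(t)=O(tB(t)^{22})$. It also gives $\sum_t\mathbb E\gamma_{\max}(t)^2<\infty$, so $\Pi(\infty)$ is finite with probability 1. By Hölder's inequality and $B^{14}=\sqrt K$,
$$\mathbb E\sqrt{V(t)/\Pi(t)}=O(r(t)),\qquad \mathbb E\big[\gamma_{\max}(t)\sqrt{V(t)/\Pi(t)}\big]=O(r(t)/t). \tag{4}$$

Let $M_i(u)$ be the sum of the noise terms $\gamma\eta$ added to label $i$ before time $u$. Since $|y_i-y_j|\le\sqrt{2V}$,
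$$D(t)\le\sqrt{2V(t)}+2\sum_{u\ge t}\gamma_{\max}(u)\sqrt{2V(u)}+2\max_i\sup_{u\ge t}|M_i(u)-M_i(t)|.$$
By (1), $\sum_{u\ge t}r(u)/u=O(r(t))$. Together with (4) and $\Pi(\infty)<\infty$, this makes the first two terms $O_{\mathbb P}(r(t))$. By Doob's inequality, the last term has second moment $O(\sum_{u\ge t}B(u)^6/u^2)=O(r(t)^2)$. This proves the rate.

For the state count, $K(H_{\ell+1})\le K(H_\ell)^{29/28}$ implies $N(H_{\ell+1})-N(H_\ell)\ge1/29$. By Lemma 3.2, all scales reached by time $t$ are at most $t^2$ with probability tending to $1$. The corresponding levels are at most $29N(t^2)\le58N(t)$. ∎

### B.3 Split-Level

**Proof of Theorem 5.1.** The state transitions ignore the measurements and increments. Transitions 1 and 2 leave exactly one leader and one token after a time that is finite with probability 1. Condition on the configuration at that time. From then on the leader's label is constant. Index time by executions of transition 3, which we call updates.

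Between updates, the token performs a simple random walk on the complete graph until its holder selects the leader. Let $q$ be the probability that the current holder makes the next update, and $q'$ the corresponding probability for any other given non-leader. For $n\ge3$,
$$q+(n-2)q'=1,\qquad q=\frac{1+(n-2)q'}{n-1},$$
so $q=2/n$ and $q'=1/n$. For $n=2$ we have $q=1$. Each non-leader is thus updated next with probability at least $1/n$.

Hence $V=\sum_i(y_i-y_{\rm leader})^2$ has conditional mean at most $(1-\gamma_\ell/n)V+\gamma_\ell^2$ after the next update. This implies (3), now with one counter and $\lambda=1$. The argument of Appendix B.2 bounds the error after $k$ updates by $O_{\mathbb P}(r(k))$. With probability tending to $1$, at least $t/(2n^2)$ updates occur by time $t$. This proves the rate.

As before, the level is $O(N(t))$ with probability tending to $1$, so both digits are $O(\sqrt{N(t)})$. The finitely many states of the initial phase eventually lie in the same range. ∎

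## C Proof of the state lower bound

We use the random start from now on.

### C.1 Finite state sets

The *size* of a rule $\pi$ is $\rho_\pi=\mathbb E\min\{1,|J|\}$, where its input is pure noise. Shifting a unit Gaussian by at most $\varepsilon$ changes any probability by at most $\varepsilon$. For every input with mean in $[-\varepsilon,\varepsilon]$, we therefore have
$$\mathbb P(|J|>\varepsilon)\ge\rho_\pi-2\varepsilon. \tag{5}$$

**Proof of Observation 4.1.** Unit Gaussian laws are mutually absolutely continuous, so rules of size zero almost surely never move a label. Choose $\varepsilon>0$ below a third of every positive size. By (5) and the conditional Borel–Cantelli lemma, on the event $D(t)\to0$, rules of positive size are almost surely used only finitely often. Stabilisation then requires $\Delta(t)=0$ at some finite time. This has probability zero by Lemma 2.1. ∎

### C.2 Fluctuation and response

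**Proof of Lemma 4.3.** By Lemma 2.2(b), it suffices to prove the bound without the term $5/\tau$ for clipped runs. Write $f(b)$ for the clipped version of $f(b;w,\tau)$, and put $X'=\{b\in X:f(b)\le1/2\}$. The bound is trivial unless $a\in X'$.

Call a step *bad* if its output exceeds $w$ in absolute value, or if it enters a state with $f>1/2$ without expiring. Stop the run when it expires, makes a bad step or leaves $X$. All executed steps then start in $X'$, and Lemma 2.3 applies with factor $e^{1/2}<2$.

After a bad step, the unstopped free run has $\operatorname{osc}>w$ with conditional probability at least $1/2$. Here we use that the horizon is memoryless. The stopped free run thus makes a bad step with probability at most $2f(a)$. By Lemma 2.3, the driven run does so with probability at most $4f(a)$.

Replace any output of absolute value above $w$ by zero. Let $Y_u$ be the resulting partial sums of the stopped run, and $Y_{\rm end}$ their final value. From any state of $X'$, the free run has $\max_u|Y_u|>w$ with probability at most $1/2$. Its increments are at most $w$, so the strong Markov property gives
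$$\mathbb P_{\rm free}\big(\max_u|Y_u|>2kw\big)\le2^{-k}\quad(k\ge0),\qquad \mathbb E_{\rm free}Y_{\rm end}^2\le24w^2.$$

Let $h(b)$ be the free mean of $Y_{\rm end}$ from $b\in X'$, and set $h=0$ after stopping. Then $|h|\le5w$. Writing $a_u$ for the successive states, define
$$\xi_u=Y_{u+1}-Y_u+h(a_{u+1})-h(a_u).$$
In the free run these are martingale differences with sum $Y_{\rm end}-h(a)$. Their conditional second moments are a function $v(a_u)$ of the state, and $\mathbb E_{\rm free}\sum v(a_u)\le24w^2$. In the driven run, Lemma 2.3 gives
$$\mathbb E\sum\xi_u^2\le48w^2,\qquad \mathbb E\sum v(a_u)\le48w^2.$$

By Lemma 2.2(c) and Cauchy–Schwarz, the driven conditional mean of $\xi_u$ is at most $3\varepsilon\sqrt{v(a_u)}$ in absolute value. The expected sum of these bounds is at most $3\varepsilon\sqrt{48w^2\tau}\le21\varepsilon w\sqrt\tau$.

After subtracting the conditional means, Doob's inequality bounds the expected maximum absolute partial sum by $2\sqrt{48}\,w\le14w$. The two boundary values of $h$ contribute at most $10w$. Therefore
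$$\mathbb E\max_u|Y_u|\le24w(1+\varepsilon\sqrt\tau).$$
If the run stays in $X$ and makes no bad step, then $\operatorname{osc}\le2\max_u|Y_u|$. Markov's inequality completes the proof. ∎

### C.3 Counting states

Put $\beta=1/100$. Choose $A$ such that $\varepsilon_t=Ar(t)$ satisfies $\mathbb P(D(t)>\varepsilon_t)\le\beta^2$ for all large $t$. By (1) and $K\ge2$, there is a constant $C_1$ such that
$$t'=\lceil tK(t)^{C_1}\rceil\quad\text{satisfies}\quad\varepsilon_{t'}\le\Lambda_t:=\frac{\beta}{3\sqrt{t+1}}. \tag{6}$$

**Proof of Theorem 4.2.** Fix a large time $T$. For $i=1,2$, let $\mathcal M_i$ be a machine whose outputs are the increments of $y_i$. For a private protocol, take agent $i$ and put $X=\mathcal A_T$. For a shared protocol, take the population machine and let $X$ consist of its states built from $\mathcal A_T$, so that $|X|\le n^2s(T)^n$.

We prove $|X|=\Omega(N(T))$. By (2), we may assume $|X|\le2\log T$.

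For large $t$, define the *quiet* states of $\mathcal M_i$ by
$$Q_t^i=\{a:f(a;\varepsilon_t,\beta^4/\varepsilon_t^2)\le\beta\}.$$
These sets decrease with $t$, since the tolerance decreases and the horizon increases. Let $a^i(t)$ be the state of $\mathcal M_i$ at time $t$.

*Occupied states are quiet.* The $\varepsilon_t$-copy at time $t$ has $\operatorname{osc}\le\varepsilon_t$ whenever $D(t)\le\varepsilon_t$. Lemma 2.2(a) gives
$$\mathbb Ef(a^i(t);\varepsilon_t,\beta^4/\varepsilon_t^2)\le2\beta^2.$$
By Markov's inequality,
$$\mathbb P(a^i(t)\notin Q_t^i)\le2\beta. \tag{7}$$

*They are not much quieter.* Put $\tau=t'/\beta$. The quantities $\tau/t$, $\varepsilon_t\sqrt\tau$ and $\varepsilon_t/\Lambda_t$ are bounded by fixed powers of $K(t)$. By (1), we can choose a constant $C_2$ such that $t^+=\lceil tK(t)^{C_2}\rceil$ satisfies
$$\tau\le\frac{\beta^4}{\varepsilon_{t^+}^2},\qquad \frac{50\varepsilon_{t^+}(1+\varepsilon_t\sqrt\tau)}{\Lambda_t}\le\beta,\qquad t^+\ge t+\frac{n\tau}\beta. \tag{8}$$

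Consider any $t\ge t_0:=\lceil(\log T)^{4/(1-\kappa)}\rceil$ with $t^+\le T$. Then $\varepsilon_t|X|\log\tau=o(1)$. Here and below, $o(1)$ is uniform in $t$ as $T\to\infty$.

Lemma 2.1 gives $\mathbb P(|\Delta(t)|\le3\Lambda_t)\le\beta$. By (6), except with probability $\beta+\beta^2$, one of agents $1,2$ therefore moves by more than $\Lambda_t$ between times $t$ and $t'$.

Give each of the two $\varepsilon_t$-copies horizon $\tau$. We discard the following events.

- We have $D(t)>\varepsilon_t$, or some state occupied by time $T$ lies outside $\mathcal A_T$. This has probability at most $\beta^2+o(1)$.
- A copy makes fewer than $t'$ steps. This has probability at most $t'/\tau=\beta$ per copy.
- A copy is still running after time $T$. Its expected duration is at most $n\tau$ interactions, so by (8) this has probability at most $\beta$ per copy.

In all remaining cases, some copy stays in $X$ and has $\operatorname{osc}>\Lambda_t$. For a copy starting in $Q_{t^+}^i$, Lemma 4.3 with $w=\varepsilon_{t^+}$, together with (8), bounds the probability of this by $5\beta+o(1)$. Adding the probabilities gives
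$$\mathbb P\big(a^1(t)\in Q_{t^+}^1,\ a^2(t)\in Q_{t^+}^2\big)\le16\beta+o(1). \tag{9}$$

*Each interval needs a new state.* By (7) and (9), the set $X\cap(Q_t^i\setminus Q_{t^+}^i)$ is nonempty for $i=1$ or $i=2$. Apply this along $t_{k+1}=t_k^+$. For each $i$, the resulting sets are disjoint. Since $N(t^+)-N(t)\le C_2+1$,
$$2|X|\ge\frac{N(T)-N(t_0)}{C_2+1}-1.$$

It remains to check that $N(t_0)=o(N(T))$. If $K$ is bounded, this follows from $N(t)=\Theta(\log t)$. Otherwise $N(t_0)=o(\log t_0)=o(\log\log T)$, and (2) applies. ∎

## D Lower bounds for shared states

Both proofs use the following consequence of Lemma 2.1:
$$\big|\mathbb E[e^{\mathrm i\omega\Delta(t)}\mid\mathcal G_t]\big|\le e^{-4}\qquad\text{if }\omega^2\ge8(t+1). \tag{10}$$

### D.1 Polynomial rates

**Proof of Theorem 5.2(b).** Put $c=\alpha/20$ and $C=1+1/\alpha$. We may assume $s(T)\le\log\log T$. We claim that, for large $T$ and every integer $t\in[\log T,T^{1/C}]$, some rule $\pi\in\mathcal A_T^2$ satisfies
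$$t^{-C}\le\rho_\pi\le t^{-c}. \tag{11}$$
Starting at $\lceil\log T\rceil$ and iterating $t\mapsto\lceil t^{2C/c}\rceil$ gives $\Omega(\log\log T)$ disjoint intervals in (11). The claim therefore implies $s(T)^2=\Omega(\log\log T)$, as required.

Suppose it fails along a sequence of pairs $(T,t)$ with $T\to\infty$. Every rule in $\mathcal A_T^2$ is then *small*, with size below $t^{-C}$, or *large*, with size above $t^{-c}$. Set
$$\varepsilon=t^{-10c},\qquad \tau=t^{1/\alpha},\qquad \omega=\sqrt{8(t+1)},\qquad m=\lceil t^{2c}\rceil.$$

Take the clipped $\varepsilon$-copy of the population machine at time $t$, with horizon $\tau$ and with the increments of $\Delta$ as outputs. With probability $1-o(1)$, we have $D(t)\le\varepsilon$ and $t+\zeta\le T$, and the copy agrees with the real execution and uses only states from $\mathcal A_T$. Also $\zeta\ge\tau^{3/4}$ with probability $1-o(1)$, so the rate gives
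$$\omega\Delta(t+\zeta)=O_{\mathbb P}(t^{-1/4}). \tag{12}$$

*Small rules contribute almost nothing.* By Lemma 2.2(c), each clipped input has density at most four times the standard Gaussian density. The expected sum of $\min\{1,|J|\}$ over uses of small rules is thus at most $4\tau t^{-C}=4/t$. Their total absolute output is $o_{\mathbb P}(1/\omega)$.

*Large rules are seldom used.* If $D(t)\le\varepsilon$, no later increment exceeds $\varepsilon$ in absolute value. By (5), the probability that $D(t)\le\varepsilon$ and large rules are used at least $m$ times after $t$ is at most $(1-t^{-c}/2)^m=o(1)$.

Now equip the copy with a register $\theta$, initially zero, which holds a multiple of $2\pi/m^2$ modulo $2\pi$. Whenever a large rule is used, add $\omega$ times the output, rounded to the nearest such multiple. The rounding error over $m$ uses is at most $\pi/m$. At expiry, therefore,
$$\theta=\omega\big(\Delta(t+\zeta)-\Delta(t)\big)+o_{\mathbb P}(1)\pmod{2\pi}.$$
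Let $\Theta=e^{\mathrm i\theta}$ if all agent states in the copy stayed in $\mathcal A_T$, and let $\Theta=0$ otherwise. By (12),
$$\mathbb E[e^{\mathrm i\omega\Delta(t)}\Theta]\longrightarrow1. \tag{13}$$

The enlarged machine has at most $S=n^2(\log t)^nm^2=t^{4c+o(1)}$ states built from $\mathcal A_T$. Hence $\varepsilon S\log\tau=o(1)$. Stop it on expiry or on leaving these states. Apply Lemma 2.3 to the indicator that a step ends the run with a specified value of $\Theta$.

Given $\mathcal G_t$ and $y_1(0)$, each value has probability at most $1+o(1)$ times its free probability. The two laws are therefore within total variation distance $o(1)$, uniformly. So the conditional mean of $\Theta$ is $\psi+o(1)$, where $\psi$ is its free mean from the same initial state.

The variable $\psi$ is $\mathcal G_t$-measurable and $|\psi|\le1$. By (10), the expectation in (13) has modulus at most $e^{-4}+o(1)$. This is a contradiction. ∎

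### D.2 Clock-driven protocols

For a rule $\pi$ with pure-noise input, put
$$g_\pi(\omega)=\big(1-|\mathbb Ee^{\mathrm i\omega J}|^2\big)^{1/2}.$$
This is the standard deviation of $e^{\mathrm i\omega J}$. We need an elementary level-set estimate in the spirit of Halász [16].

**Lemma D.1 (Level sets).** *If $0<\omega_0\le\Omega$, $g_\pi(\omega_0)>0$ and $\chi>0$, then $\{\omega\in[\Omega,2\Omega]:g_\pi(\omega)\le\chi\}$ has Lebesgue measure at most $6\Omega\chi/g_\pi(\omega_0)$.*

**Proof.** For an independent copy $J'$ of $J$, we have $g_\pi(\omega)=\|1-e^{\mathrm i\omega(J-J')}\|_2/\sqrt2$. Thus $g_\pi$ is continuous, even and subadditive. For each integer $0\le k\le g_\pi(\omega_0)/(3\chi)$, choose a point of $[0,\omega_0]$ where $g_\pi=3k\chi$. Translating the given set by that point produces a set on which $|g_\pi-3k\chi|\le\chi$. These translates are disjoint and lie in $[\Omega,3\Omega]$. There are at least $g_\pi(\omega_0)/(3\chi)$ of them. ∎

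**Proof of Theorem 5.2(c).** Use the notation of (6). For a large frequency $\omega$, put
$$t=\lfloor\omega^2/8\rfloor-1,\qquad g_-(\omega)=\frac{\beta}{\varepsilon_tt'},\qquad g_+(\omega)=\frac{\varepsilon_t}{\beta}.$$
Then (10) applies and $\omega\varepsilon_{t'}\le\beta$. Choose a large constant $\omega_1$ and a constant $0<c<1/2$ such that, for large $T$, we have $t'\le T$ throughout $[\omega_1,T^c]$.

*Every frequency needs a rule.* We claim that each $\omega$ in this interval has a rule $\pi\in\mathcal A_T^2$ with
$$g_-(\omega)\le g_\pi(\omega)\le g_+(\omega). \tag{14}$$

Let $\mathcal S$ be the entire sequence of pairs and states. Because the protocol is clock-driven, $\mathcal S$ is independent of the initial labels and the errors. In particular, (10) remains valid after also conditioning on $\mathcal S$.

Let $Y$ be the change of $\Delta$ during $[t,t')$ in the $\varepsilon_t$-copy. Index by $u$ the interactions in this interval initiated by agent $1$ or $2$. Let $\phi_u$ be the characteristic function, at $\omega$, of the corresponding increment of $\Delta$ under pure noise. It is $\mathcal S$-measurable, and $|\phi_u|=\sqrt{1-g_u^2}$, where $g_u=g_\pi(\omega)$ for the rule used.

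By Cauchy–Schwarz, shifting the input by $|d|\le\varepsilon_t$ changes this characteristic function by at most $\sqrt{e^{d^2}-1}\,g_u\le2\varepsilon_tg_u$. Replacing the steps by free steps one at a time, starting from the last, gives
$$\Big|\mathbb E[e^{\mathrm i\omega Y}\mid\mathcal F_t,\mathcal S]-\prod_u\phi_u\Big|\le2\varepsilon_t\sum_ug_u\prod_{v>u}|\phi_v|. \tag{15}$$

Suppose no rule satisfies (14). Work on the $\mathcal S$-measurable event, of probability $1-o(1)$, that all states up to time $T$ lie in $\mathcal A_T$. Terms with $g_u<g_-$ contribute at most $2\varepsilon_tt'g_-=2\beta$ to (15). For terms with $g_u>g_+$, use
$$g_u\le\frac{2(1-|\phi_u|)}{g_+},\qquad \sum_u(1-|\phi_u|)\prod_{v>u}|\phi_v|\le1.$$
Their contribution is at most $4\varepsilon_t/g_+=4\beta$.

The copy differs from the real execution with probability at most $\beta^2$. Hence (10) and (15) yield
$$|\mathbb Ee^{\mathrm i\omega\Delta(t')}|\le e^{-4}+6\beta+2\beta^2+o(1).$$
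However, $\omega\varepsilon_{t'}\le\beta$ makes the left side at least $1-\beta-2\beta^2$. This contradiction proves (14).

*One rule serves few frequencies.* Measure sets of frequencies by $d\omega/(\omega\log K(\omega^2))$. By (2), the interval $[\omega_1,T^c]$ has measure
$$\tfrac12\big(N(T^{2c})-N(\omega_1^2)\big)=\Omega(N(T)).$$

Suppose $\pi$ satisfies (14) at $\omega_0$. By the definition of $t'$, the ratio $g_+(\omega_0)/g_-(\omega_0)$ is at most $K(\omega_0^2)^{C_3}$ for a constant $C_3$. By (1), throughout $[2^k\omega_0,2^{k+1}\omega_0]$ we have $g_+(\omega)=O(2^{-k(1-\kappa)})g_+(\omega_0)$. Lemma D.1 therefore bounds the fraction of this interval on which $\pi$ satisfies (14) by
$$\min\big\{1,\ O\big(2^{-k(1-\kappa)}K(\omega_0^2)^{C_3}\big)\big\}.$$

These fractions sum over $k\ge0$ to $O(\log K(\omega_0^2))$. Since $K$ is nondecreasing, the frequencies above $\omega_0$ served by $\pi$ have measure $O(1)$, uniformly in $\pi$ and $\omega_0$. Letting $\omega_0$ approach the infimum of the served frequencies gives the same bound for all of them.

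At most $s(T)^2$ rules thus cover a set of measure $\Omega(N(T))$, and each covers measure $O(1)$. Hence $s(T)=\Omega(\sqrt{N(T)})$. ∎
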